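# A Convexity Proof of Concentration for Finite-Precision Gram-Schmidt Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gram-Schmidt Walk signs $n$ vectors of norm at most one so that their signed sum is subgaussian. Anand, van den Brand and Chen showed that biased, history-dependent numerical errors add only an explicit linear term to the bound on its log moment generating function (MGF). Their proof adapts a backward induction from the exact-arithmetic analysis, which rests on the monotonicity of a function of $2\times2$ matrices. We give a short, self-contained proof with the same hypotheses and constants. After a change in the order of summation, each pivot phase becomes a convex combination of two-valued random variables, and Jensen's inequality and Hoeffding's lemma apply directly. The proof shows that the output lies within a deterministic distance of a $1$-subgaussian vector. Finally, a variant reduces the coefficient of the sampling error from order $n^{3/2}$ to order $n$.

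## 1 Introduction

Many tasks in data compression and experimental design call for splitting a set of vectors into two parts with nearly equal sums. Given $B=[b_1,\dots,b_n]\in\mathbb R^{m\times n}$ with $\|b_i\|\le1$ and a point $z_0\in[-1,1]^n$, the goal is a signing $z\in\{\pm1\}^n$ for which $B(z-z_0)$ is small. The Gram-Schmidt Walk of Bansal et al. (2019) samples such a signing. Harshaw et al. (2024) proved that, in exact arithmetic, its discrepancy vector is $1$-subgaussian.

On a computer, the directions, steps and probabilities of the walk are all inexact. The steps may be biased, and a small error can change which coordinate freezes next. Anand et al. (2026) proved that concentration survives, at the price of a linear term in the exponent. They orthogonalize the columns in a random order and bound each pivot phase by a backward induction. Each step of that induction invokes a matrix monotonicity lemma of Harshaw et al. and carries a penalty for the bias.

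We show that the induction, the matrix lemma and the penalty can all be removed. Our contributions are as follows.

1. **A short proof.** We prove the main theorem of Anand et al. (2026) without using any earlier result about the walk. The induction is replaced by the convexity inequality
$$\exp\Big(\sum_t a_tX_t\Big)-1\le\sum_t a_t\big(e^{X_t}-1\big)\qquad\text{for } a_t\ge0,\ \ \sum_t a_t\le1. \tag{1}$$
The numerical errors play no part in the exponential estimate, and enter only through a bound on the norm of a remainder.

2. **Linear accumulation of sampling error.** In a separate argument, which the main proof does not need, we replace the factor $n^{3/2}$ in their bound by $14n$.

### 1.1 Related Works

**Gram-Schmidt walk.** Bansal et al. (2019) introduced the walk and its analysis by pivot phases and orthogonal subspaces. Their martingale argument loses a constant factor; the account in Bansal and Nikolov (2026, Chapter 9) has subgaussian constant $\sqrt{20}$. Harshaw et al. (2024) reached the sharp constant $1$. We take two ideas from them: the step directions in a phase grow by orthogonal increments, and the remaining displacement of the pivot takes only two values. Our Lemma 3.1 is a basis-free form of their decomposition. Bednorz and Godlewski (2024), also in exact arithmetic, keep the backward induction but replace the matrix lemma by a scalar inequality, proved from Hoeffding's lemma and an estimate on hyperbolic functions.

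**Finite precision.** The closest work is Anand et al. (2026). The error model and the MGF bound of Theorem 2.3 are theirs. So are the idea of absorbing the pivot's update error into the step length and the elementary bounds on residuals and drift, which we reprove in Appendix B.3. What is new here is the proof of concentration.

**Dependent sums.** Bounding the MGF of an average of dependent variables by convexity goes back to Hoeffding (1963, Section 5). In our setting the weights are random and are revealed as the walk runs. This is harmless because the right side of (1) is linear in the weights.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and $v(i)$ for coordinate $i$ of $v$. A random vector $G$ is *$1$-subgaussian* if $\mathbb E\,e^{\langle G,v\rangle}\le e^{\|v\|^2/2}$ for every $v$. We use the following classical fact, applied to conditional distributions.

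**Fact 2.1** (Hoeffding, 1963). *If $Y$ takes values in an interval of length $2$, then $\mathbb E\,e^{\theta(Y-\mathbb EY)}\le e^{\theta^2/2}$ for every $\theta\in\mathbb R$.*

**Gram-Schmidt Walk.** Throughout, $\|b_i\|\le 1$ for all $i$, and $B$ may have any rank. The walk starts at $z_1=z_0\in[-1,1]^n$. At iteration $t$ the *active set* is $A_t=\{i:|z_t(i)|<1\}$, and the other coordinates are *frozen*. The walk has a *pivot* $p_t\in A_t$, which it keeps until that coordinate freezes. A new pivot is then drawn uniformly from the active set, although our proofs allow any rule. The exact direction is
$$u_t\in\arg\min\big\{\|Bu\| : u(p_t)=1,\ u(i)=0\text{ for } i\notin A_t\big\}.$$
The image $Bu_t$ depends only on $A_t$ and $p_t$. The exact walk moves along $u_t$ or $-u_t$ as far as the cube allows, with probabilities that make the step mean zero. It stops when all coordinates are frozen. We write $T$ for the number of iterations and $z=z_{T+1}$ for the output.

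**Theorem 2.2** (Harshaw et al., 2024). *In exact arithmetic, $B(z-z_0)$ is $1$-subgaussian.*

We do not use this theorem. It is the error-free case of the next one.

### 2.1 Technical Contributions

The finite-precision model has three error budgets: $\varepsilon_{LS}$ for the least-squares solve, $\varepsilon_{iter}$ for the coordinate update, and $\varepsilon_{pr}$ for the branch probability. The first assertion below is Theorem 2.3 of Anand et al. (2026).

**Theorem 2.3.** *In the model of Section 3, let*
$$\Lambda=n^{3/2}(2\varepsilon_{pr}+\varepsilon_{iter})+2n\varepsilon_{LS}+n(n+1)\varepsilon_{iter}.$$
*Then for every $v\in\mathbb R^m$,*
$$\mathbb E\exp\langle B(z-z_0),v\rangle\le\exp\Big(\tfrac12\|v\|^2+\Lambda\|v\|\Big). \tag{2}$$
*In fact, $B(z-z_0)=G+R$, where $G$ is $1$-subgaussian and $\|R\|\le\Lambda$ almost surely.*

The same method gives a bound that improves the first term of $\Lambda$ when $n>196$.

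**Theorem 2.4** (Linear accumulation of sampling error). *Inequality (2) also holds with $n^{3/2}$ replaced by $14n$ in the definition of $\Lambda$.*

## 3 Finite-Precision Gram-Schmidt Walk

**Error sources in the finite-precision model.** We use the model of Anand et al. (2026). Let $\mathcal F_t$ contain everything that precedes the branch choice of iteration $t$, including $z_t$, $p_t$ and whether $t\le T$. The update is
$$z_{t+1}=z_t+\hat\delta_t\hat u_t+\varepsilon_t,$$
subject to three conditions.

- *Direction.* The vector $\hat u_t$ is supported on $A_t$, has $\hat u_t(p_t)=1$, and satisfies $\|B(\hat u_t-u_t)\|\le\varepsilon_{LS}$.
- *Step.* The computed magnitudes satisfy $0<\hat\delta_t^\pm\le1\mp z_t(p_t)$. The step $\hat\delta_t$ is $\hat\delta_t^+$ or $-\hat\delta_t^-$. Given $\mathcal F_t$, the probability of the former is within $\varepsilon_{pr}$ of $\hat\delta_t^-/(\hat\delta_t^++\hat\delta_t^-)$.
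- *Update.* The error satisfies $\|\varepsilon_t\|_\infty\le\varepsilon_{iter}$ and may depend on the history and the branch. The walk stays in the cube, frozen coordinates do not move, and at least one new coordinate freezes.

Hence $T\le n$, $|\hat\delta_t|\le2$ and $|\mathbb E[\hat\delta_t\mid\mathcal F_t]|\le2\varepsilon_{pr}$. The actual move of the pivot,
$$d_t:=z_{t+1}(p_t)-z_t(p_t)=\hat\delta_t+\varepsilon_t(p_t),$$
therefore satisfies
$$\big|\mathbb E[d_t\mid\mathcal F_t]\big|\le\rho:=2\varepsilon_{pr}+\varepsilon_{iter}. \tag{3}$$

**Analysis framework.** A *phase* is a maximal interval of iterations with the same pivot. For $t\le T$, define
$$h_t=\begin{cases}Bu_t&\text{if $t$ begins a phase,}\\ Bu_t-Bu_{t-1}&\text{otherwise,}\end{cases}\qquad a_t=\|h_t\|^2,\qquad D_t=z(p_t)-z_t(p_t).$$
For $t>T$, set $d_t$, $h_t$, $a_t$ and $D_t$ to zero. The change of direction $h_t$ is $\mathcal F_t$-measurable. The number $D_t$ is the displacement that the pivot has still to make, and it becomes known when the phase ends.

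**Lemma 3.1** (Orthogonal increments). *On every run, $\|Bu_t\|\le1$ for all $t\le T$, the vectors $h_t$ are pairwise orthogonal, and $\sum_{t\in S}a_t\le1$ for every phase $S$.*

Within a phase $S$, exchanging the order of summation gives
$$\sum_{s\in S}d_s\,Bu_s=\sum_{s\in S}d_s\sum_{t\in S,\,t\le s}h_t=\sum_{t\in S}D_th_t. \tag{4}$$

**Bounding the error.** Let $\mu_t=\mathbb E[D_t\mid\mathcal F_t]$, and let $r_t=B(z_{t+1}-z_t)-d_tBu_t$ be the residual of iteration $t$. Summing (4) over the phases, we obtain
$$B(z-z_0)=\underbrace{\sum_{t=1}^T(D_t-\mu_t)h_t}_{G}\;+\;\underbrace{\sum_{t=1}^T\mu_th_t+\sum_{t=1}^Tr_t}_{R}. \tag{5}$$

**Lemma 3.2.** *The vector $G$ is $1$-subgaussian, whatever the sizes of the errors.*

Each coefficient $D_t-\mu_t$ is conditionally centered and lies in an interval of length $2$, so Fact 2.1 controls it. The coefficients in one phase are strongly dependent, since they all involve the same final sign. However, their weights $a_t$ sum to at most one, so (1) lets us treat them one at a time. Theorem 2.3 then follows by bounding $\|R\|$. Appendices A and B give the complete proofs.

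## 4 Conclusion

The concentration of the Gram-Schmidt Walk follows from two facts: its directions change by orthogonal increments, and each pivot ends in an interval of length two. Both hold along the perturbed trajectory. One convexity argument therefore covers exact and finite-precision arithmetic, with the sharp quadratic term in each case.

---

**Outline of the Appendix**

- Appendix A proves the convexity lemma that replaces the backward induction.
- Appendix B proves Lemmas 3.1 and 3.2 and Theorem 2.3.
- Appendix C proves the additional bound of Theorem 2.4.

## A Auxiliary Lemma

The next lemma uses only that the weights $a_t\ge0$ are $\mathcal F_t$-measurable and sum to at most one on each phase.

**Lemma A.1** (Averaging over phases). *Let $X_1,\dots,X_n$ be random variables bounded above by a constant. Suppose that $\mathbb E[e^{X_t}\mid\mathcal F_t]\le1$ for all $t$, and that for $t\le T$ the value of $X_t$ is determined by the history at the end of the phase containing $t$. Then*
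$$\mathbb E\exp\Big(\sum_{t=1}^n a_tX_t\Big)\le1.$$

*Proof.* For $t\le T$, let $W_t=\exp(\sum_s a_sX_s)$, where $s$ runs over the iterations of all phases before the one containing $t$. Set $W_t=0$ for $t>T$. Then $W_t$ is nonnegative, bounded, $\mathcal F_t$-measurable, and constant on each phase.

On every run, (1) holds with $t$ ranging over a single phase. It is Jensen's inequality with mass $a_t$ at $X_t$ and the remaining mass at $0$. Multiply it by that phase's value of $W_t$ and sum over the phases. The left sides telescope, giving
$$\exp\Big(\sum_{t=1}^n a_tX_t\Big)-1\le\sum_{t=1}^n a_tW_t\big(e^{X_t}-1\big).$$
Since $a_tW_t$ is nonnegative and $\mathcal F_t$-measurable, each term on the right has expectation at most zero. ∎

## B Missing Proofs

### B.1 Orthogonal Increments (Proof of Lemma 3.1)

Let $V_t=\operatorname{span}\{b_i:i\in A_t\setminus\{p_t\}\}$. By definition, $Bu_t$ is the shortest vector in $b_{p_t}+V_t$. Hence $Bu_t\perp V_t$ and $\|Bu_t\|\le\|b_{p_t}\|\le1$. In particular, $h_1\perp V_1$. For $2\le t\le T$ we claim that
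$$V_t\subseteq V_{t-1},\qquad h_t\in V_{t-1},\qquad h_t\perp V_t.$$

- If $p_t\ne p_{t-1}$, the old pivot has frozen, so $A_t\subseteq A_{t-1}\setminus\{p_{t-1}\}$. As $h_t=Bu_t$, all three claims follow.
- If $p_t=p_{t-1}$, the first claim follows from $A_t\subseteq A_{t-1}$. The second holds because $u_t-u_{t-1}$ is supported on $A_{t-1}\setminus\{p_{t-1}\}$. The third holds because $Bu_t$ and $Bu_{t-1}$ are both orthogonal to $V_t$.

For $s<t$ we now have $h_t\in V_{t-1}\subseteq V_s$ and $h_s\perp V_s$, so $h_s\perp h_t$. If a phase $S$ ends with iteration $\ell$, then $\sum_{t\in S}h_t=Bu_\ell$. By Pythagoras, $\sum_{t\in S}a_t=\|Bu_\ell\|^2\le1$. ∎

### B.2 The Subgaussian Part (Proof of Lemma 3.2)

Fix $v\in\mathbb R^m$. Let $\theta_t=\langle h_t,v\rangle/a_t$, with $\theta_t=0$ when $h_t=0$. By Lemma 3.1 and Bessel's inequality,
$$\langle h_t,v\rangle=a_t\theta_t\qquad\text{and}\qquad\sum_t a_t\theta_t^2=\sum_{t:\,h_t\neq0}\frac{\langle h_t,v\rangle^2}{\|h_t\|^2}\le\|v\|^2. \tag{6}$$
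Set
$$X_t=\theta_t(D_t-\mu_t)-\tfrac12\theta_t^2.$$
Given $\mathcal F_t$, the number $\theta_t$ is fixed, and $D_t$ has mean $\mu_t$ and lies in a fixed interval of length $2$. Fact 2.1 gives $\mathbb E[e^{X_t}\mid\mathcal F_t]\le1$. Moreover, $X_t\le\frac12(D_t-\mu_t)^2\le2$, and $X_t$ is known once $p_t$ freezes. By (6) and Lemma A.1,
$$\mathbb E\exp\Big(\langle G,v\rangle-\tfrac12\|v\|^2\Big)\le\mathbb E\exp\Big(\sum_t a_tX_t\Big)\le1. \qquad ∎$$

### B.3 Proof of Theorem 2.3

We bound the two sums that make up $R$ in (5). First,
$$D_t=\sum_{s=t}^n\mathbf 1\{s\le T,\ p_s=p_t\}\,d_s,$$
and the indicator in term $s$ is $\mathcal F_s$-measurable. The tower property and (3) give $|\mu_t|\le n\rho$. The $h_t$ are orthogonal and have norm at most one, so
$$\Big\|\sum_t\mu_th_t\Big\|\le n^{3/2}\rho.$$

Second, the update rule gives $r_t=\hat\delta_tB(\hat u_t-u_t)+B\varepsilon_t-\varepsilon_t(p_t)Bu_t$. These three terms have norms at most $2\varepsilon_{LS}$, $n\varepsilon_{iter}$ and $\varepsilon_{iter}$, respectively. Thus
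$$\Big\|\sum_t r_t\Big\|\le2n\varepsilon_{LS}+n(n+1)\varepsilon_{iter}. \tag{7}$$

Together these bounds give $\|R\|\le\Lambda$. Hence $\langle B(z-z_0),v\rangle\le\langle G,v\rangle+\Lambda\|v\|$, and (2) follows from Lemma 3.2. ∎

## C Linear Accumulation of Sampling Error

The bound $|\mu_t|\le n\rho$ charges every phase for $n$ iterations. Here we charge each phase for its actual length.

*Proof of Theorem 2.4.* Let $L_t$ be the number of iterations $s\ge t$ in the phase containing $t$, with $L_t=0$ for $t>T$. Define
$$Y_t(\theta)=\theta D_t-\tfrac12\theta^2-14\rho|\theta|L_t.$$
We first show that $\mathbb E[e^{Y_t(\theta)}\mid\mathcal F_t]\le1$ for every $\mathcal F_t$-measurable $\theta$. This is clear when $t>T$, so condition on $\mathcal F_t$ with $t\le T$, and write $p=p_t$. Since $|D_t|\le2$, moving $\theta$ to the nearest point of $[-2,2]$ cannot decrease $Y_t(\theta)$. We may therefore assume $|\theta|\le2$.

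For $y\in[-1,1]$, let $\varphi(y)=\cosh\theta+y\sinh\theta$. This is the MGF at $\theta$ of a random sign with mean $y$. Hence $\varphi(\pm1)=e^{\pm\theta}$ and, using Fact 2.1 for the upper bound,
$$e^{-|\theta|}\le\varphi(y)\le e^{\theta y+\theta^2/2}.$$
The lower bound and the convexity of the exponential give
$$\frac{|\sinh\theta|}{\varphi(y)}\le\frac{e^{2|\theta|}-1}{2}\le\frac{e^4-1}{4}\,|\theta|\le14|\theta|.$$
Since $\varphi$ is affine, (3) shows that at each iteration $s\ge t$ of the phase,
$$\mathbb E\big[\varphi(z_{s+1}(p))\mid\mathcal F_s\big]\le\varphi(z_s(p))+\rho|\sinh\theta|\le e^{14\rho|\theta|}\varphi(z_s(p)).$$
So $\varphi(z_s(p))\,e^{-14\rho|\theta|(s-t)}$ is a supermartingale up to the bounded stopping time $s=t+L_t$, at which $p$ is first frozen. Optional stopping yields
$$\mathbb E\big[e^{\theta z(p)-14\rho|\theta|L_t}\mid\mathcal F_t\big]\le\varphi(z_t(p))\le e^{\theta z_t(p)+\theta^2/2},$$
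which is the desired inequality.

Now take $\theta_t$ as in (6). The variables $Y_t(\theta_t)$ are at most $2$ and are known when their phases end, so Lemma A.1 gives $\mathbb E\exp(\sum_ta_tY_t(\theta_t))\le1$. By Lemma 3.1,
$$\sum_ta_tL_t^2\le\sum_{\text{phases }S}|S|^2\le n^2.$$
Cauchy–Schwarz and (6) then give $\sum_ta_t|\theta_t|L_t\le n\|v\|$. Consequently,
$$\Big\langle\sum_tD_th_t,\,v\Big\rangle\le\sum_ta_tY_t(\theta_t)+\tfrac12\|v\|^2+14n\rho\|v\|.$$
Finally, $B(z-z_0)=\sum_tD_th_t+\sum_tr_t$ by (5). Bounding the second sum by (7), exponentiating and taking expectations proves the theorem. ∎
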